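# THE SMALLEST OBTAINABLE PROBABILITY OF ERROR IN ESTIMATING A SMOOTH DENSITY AT A POINT

Claude

*Autonomous unpublished manuscript*

Let $R_n(a)$ be the minimax probability that an estimator based on $n$ observations misses the value $f(0)$ of a density on $\mathbb R^m$ by more than $a$. We consider classes of densities defined by a regularly varying bound on the Taylor remainder at $0$, or by a Hölder condition. Farrell found the order that $a_n$ must exceed if $R_n(a_n)$ is to tend to zero. For every sequence $a_n\to0$ of larger order we prove that

$$R_n(a_n)\big/\Phi\big(-\sqrt{2nC(a_n)}\,\big)\to1 .$$

Here $\Phi$ is the normal distribution function, and $C(a)$ is the least Chernoff information between two densities of the class whose values at $0$ differ by more than $2a$. The leading term of $C(a)$ is determined. When the remainder after a polynomial of degree at most one is bounded by a power of $\|x\|$, we also find a least favorable pair, and the exact range of $a_n$ in which the leading term may replace $C(a_n)$.

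## 1. Introduction.

This paper takes up the problem of Farrell [8]. The observations $X_1,X_2,\dots$ are independent random vectors in $\mathbb R^m$ with a common density $f$, which belongs to a known class $\mathcal F$. Put

$$R_n(a)=\inf_{\gamma_n}\ \sup_{f\in\mathcal F}P_f\big(|\gamma_n(X_1,\dots,X_n)-f(0)|>a\big),\tag{1.1}$$

the infimum being over all estimators. Theorem 1.1 of [8] says that $R_n(a_n)\to0$ is possible only if $a_n$ is of larger order than a certain rate, which is $n^{-\beta/(2\beta+m)}$ for smoothness $\beta$. It does not say how small $R_n(a_n)$ then is.

Later work has mostly concerned the width $a_n$ or the mean square error. Stone [18] established optimal rates in greater generality. Sacks and Ylvisaker [16] found optimal kernels, and Brown and Farrell [2] and Donoho and Liu [5] bounded the gain available from nonlinear estimators. For finite dimensional convex models, Juditsky and Nemirovski [10] constructed linear estimators whose width at error probability $\delta$ is optimal within the factor $2\log(2/\delta)/\log(1/4\delta)$. Ma, Verchand and Samworth [14] determined the best width for Hölder densities on the line, as a function of $n$ and $\delta$, up to constant factors. A constant factor in the width leaves $\log R_n$ uncertain by a constant factor.

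Sharper results are known in other models. The leading term of the logarithm of the minimax error probability is studied by Korostelev [12] and Korostelev and Leonov [13] for regression, by Puhalskii and Spokoiny [15] in a general large deviation setting, and by van Parys and Zwart [19] for means. Ermakov [7] gives sharp lower bounds for moderate deviation probabilities in parametric models. In Gaussian white noise linear estimators are exactly normal, and the analogue of our Theorem 1.1 follows from the theory of Donoho [4]. That result does not transfer to densities by normal approximation, since the probabilities in question can be far smaller than the error of the approximation. Indeed, Theorem 1.3 shows that the white noise formula becomes false for densities when $a_n$ decreases too slowly.

We determine $R_n(a_n)$ itself, up to a factor tending to one, whenever $a_n\to0$ and $R_n(a_n)\to0$.

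The classes are as follows. Fix an integer $k\ge0$, a number $\beta>k$, and $M_0\in(0,\infty]$. The class $\mathcal F$ consists of the $k$ times continuously differentiable densities with $f(0)\le M_0$ that satisfy the condition of Case I, or else of those that satisfy the condition of Case II.

*Case I.* For some polynomial $p$ of degree at most $k$,

$$|f(x)-p(x)|\le w(\|x\|)\quad\text{for all }x.\tag{1.2}$$

Here $\|\cdot\|$ is the Euclidean norm and $w$ is a given continuous function. We assume that $w(t)/t^k$ is positive and strictly increasing for $t>0$, and that $w(bt)/w(t)\to b^\beta$ as $t\downarrow0$ for each $b>0$.

*Case II.* Here $\beta\le k+1$, and for a given $L>0$ and a given norm $|\cdot|$ on $\mathbb R^m$,

$$|f|_\beta:=\max_{|\nu|=k}\ \sup_{x\ne y}\frac{|\partial^\nu f(x)-\partial^\nu f(y)|}{|x-y|^{\beta-k}}\le L .\tag{1.3}$$

In this case we put $w(t)=Lt^\beta$.

The classes of [8] have $M_0=\infty$. They are Case I with $w(t)=2t^k\eta'(t)/k!$, and Case II with integer $\beta$ and the $\ell_1$ norm.

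Let $M=\sup_{\mathcal F}f(0)$, which is positive and finite. For small $a>0$ let $h=h(a)$ solve $w(h)=a$. For two densities $f,g$ let

$$\psi(\lambda)=\log\int f^{1-\lambda}g^\lambda,\qquad C(f,g)=-\inf_{0<\lambda<1}\psi(\lambda).$$

This is the information number of Chernoff [3]. Define

$$C(a)=\inf\{C(f,g):f,g\in\mathcal F,\ g(0)-f(0)>2a\}.\tag{1.4}$$

The sign $\sim$ means that the ratio of the two sides tends to one.

**Theorem 1.1.** *In Case I or Case II, let $0<a_n\to0$ and $z_n=(2nC(a_n))^{1/2}$. If $z_n\to\infty$, then*

$$R_n(a_n)\sim\Phi(-z_n).\tag{1.5}$$

*If $z_n\to z\in(0,\infty)$, then*

$$\Phi(-z)\le\liminf R_n(a_n)\le\limsup R_n(a_n)\le\Phi(-z)+\Phi\big(-(1+m/\beta)z\big).\tag{1.6}$$

To evaluate $C(a)$, define

$$V=\min_q\int\big(|q(x)|-\|x\|^\beta\big)_+^2\,dx\quad\text{(Case I)},\qquad V=\min_G\int G^2\quad\text{(Case II)}.$$

The first minimum is over polynomials $q$ of degree at most $k$ with $q(0)=1$. The second is over functions $G$ with $G(0)=1$ and $|G|_\beta\le1$. These extremal problems are familiar from [16] and from Donoho and Low [6].

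**Theorem 1.2.** *In Case I or Case II, $0<V<\infty$, and as $a\downarrow0$,*

$$C(a)\sim A(a):=\frac{Va^2h^m}{2M}.\tag{1.7}$$

*In Case I with $w(t)=Lt^\beta$, the relative error is $O(h^\tau)$, where $\tau=\min(1,\beta-k)/3$.*

By (1.7), the conclusion of Farrell's theorem is equivalent to $z_n\to\infty$. His theorem therefore follows from the first inequality in (1.6) and the monotonicity of $R_n$.

The two theorems also give the constant in the best width. Suppose that $w(t)=Lt^\beta$, $\delta_n\to0$ and $\log(1/\delta_n)=o(n)$. Then

$$\inf\{a:R_n(a)\le\delta_n\}\sim\Big(\frac{2ML^{m/\beta}\log(1/\delta_n)}{Vn}\Big)^{\beta/(2\beta+m)} .$$

For $k\le1$ the right side of (1.5) can be made explicit. We write $w$ for $w(\|x\|)$ when no confusion can result.

**Theorem 1.3.** *In Case I let $k\le1$ and $w(t)=Lt^\beta$. Let $\omega$ be the volume of the unit ball and $I=\omega\beta/(\beta+m)$. Then*

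$$V=\frac{2\beta I}{2\beta+m},\qquad M=\min\big\{M_0,\ (L^{m/\beta}/I)^{\beta/(\beta+m)}\big\}.$$

*Let $g$ be a continuous density of compact support with $M-w\le g\le M$ that equals $M-w$ near $0$. Let $f_a=\min(M-2a+w,\ \kappa g)$, where $\kappa\ge1$ makes $f_a$ a density. For all small $a$,*

$$C(a)=C(f_a,g)=A(a)\Big(1+\frac aM+\frac{MI^2}{V}h^m+O(a^2+h^{2m})\Big).\tag{1.8}$$

*If $a_n\to0$ and $z_n\to\infty$, then $R_n(a_n)\sim\Phi(-(2nA(a_n))^{1/2})$ if and only if*

$$a_n=o\big(n^{-\beta/(2\beta+m+\min(\beta,m))}\big).\tag{1.9}$$

For example, take $m=k=1$, $\beta=2$ and $M_0=\infty$, so that $V=16/15$ and $M=(9L/16)^{1/3}$. Formula (1.5) holds for $n^{-2/5}\ll a_n\ll1$. Within this range $A$ may replace $C$ exactly when $a_n\ll n^{-1/3}$.

For a normal mean, the quantity corresponding to (1.1) is $2\Phi(-z_n)$. Only one tail appears in (1.5), because at any one density the bias of a good estimator cannot be extreme in both directions. The estimator that attains (1.5) depends on $a_n$ and $\mathcal F$. We do not close the gap in (1.6), and we do not treat fixed $a$.

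The method combines two estimators. A kernel estimator has a known bias and variance, but we control its error exponent only to first order, which is not enough for (1.5). A second linear estimator, obtained by convex duality in the manner of [10], has the exact exponent but no known form. We show that near $0$ it must agree with the likelihood ratio of a nearly least favorable pair. This makes a local limit argument of the type of Bahadur and Ranga Rao [1] applicable to it. Confining it to a short interval about the kernel estimate then removes one of its tails. Section 2 contains the constructions and Section 3 the proofs of the theorems.

## 2a. Constructions common to both cases.

In Case II, Taylor's formula gives (1.2) with a constant multiple of $w$. In either case, therefore, $\int_{\|x\|\le1}|p|$ is bounded over $\mathcal F$, and so are the coefficients of $p$. Hence $M<\infty$, and

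$$|f(x)-f(0)|\le\text{const}\cdot(\|x\|+w(\|x\|)),\qquad\|x\|\le1,\ f\in\mathcal F.\tag{2.1}$$

Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. For large $\Lambda$, the density $u$ proportional to $\chi(x/\Lambda)$ belongs to $\mathcal F$. It satisfies (1.2) with $p=u(0)$ and $w/2$ in Case I, and (1.3) with $L/2$ in Case II. Thus $M>0$. Fix such a $u$ with $\Lambda\ge1$ and $u(0)\le M/2$. Fix also a smooth density $v$ supported in $\frac12\le\|x\|\le1$.

Write $D(\rho\|f)=\int\rho\log(\rho/f)$. By Jensen's inequality, $(1-\lambda)D(\rho\|f)+\lambda D(\rho\|g)\ge-\psi(\lambda)$ for every density $\rho$. Hence

$$C(f,g)\le\max\{D(\rho\|f),D(\rho\|g)\}.\tag{2.2}$$

In particular, let $f_0$ be a density, $\int e=0$ and $|e|\le\epsilon f_0$ with $\epsilon\le\frac12$. Taking $\rho=f_0$ gives

$$C(f_0-e,f_0+e)\le(\tfrac12+\epsilon)\int e^2/f_0 .\tag{2.3}$$

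The function $C(f,g)$ is jointly convex and $\mathcal F$ is convex, so $C(a)$ is convex. Two choices of $\Lambda$ show that it is finite near $0$, and it is therefore continuous there. We consider only such small $a$. By continuity, $C(a)\le C(f,g)$ also when $g(0)-f(0)=2a$.

Let $K$ be a bounded function that vanishes outside a ball $B$ centered at $0$. We say that $K$ has *margin* $s\in(0,a]$ at $a$ if

$$\Big|\int Kf-f(0)\Big|\le a-s\quad\text{for all }f\in\mathcal F.\tag{2.4}$$

Suppose that this holds, that $f,g\in\mathcal F$, and that $g(0)-f(0)\ge2a'>2(a-s)$. Then $\int K(g-f)\ge2(a'-a+s)$. Put $M_B=\sup_B(\sqrt f+\sqrt g)^2/4$. The bound $C(f,g)\ge-\psi(\frac12)$ and the Cauchy–Schwarz inequality give

$$2C(f,g)\ge\int(\sqrt g-\sqrt f)^2\ge\int_B(\sqrt g-\sqrt f)^2\ge\frac{(a'-a+s)^2}{M_B\int K^2}.\tag{2.5}$$

The next lemma is a version of the duality used in [10] and [19].

**Lemma 2.1.** *If $0<r<C(a)$, there is a bounded measurable function $\varphi$ such that $|\int\varphi\rho-f(0)|\le a$ whenever $f\in\mathcal F$ and $\rho$ is a density with $D(\rho\|f)\le r$.*

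**Proof.** The pairs $(\rho,f(0))$ in question form a convex set $\mathcal K\subset L^1\times\mathbb R$. We claim that $(0,2a)$ is not in the closure of $\mathcal K-\mathcal K$.

Otherwise there are $f_j,g_j\in\mathcal F$ and densities $\rho_j,\rho_j'$ with $D(\rho_j\|f_j)\le r$, $D(\rho_j'\|g_j)\le r$, $\|\rho_j-\rho_j'\|_1\to0$ and $g_j(0)-f_j(0)\to2a$. Write $\min(\rho_j,\rho_j')=\pi_j\bar\rho_j$, where $\bar\rho_j$ is a density and $\pi_j\to1$. Split $\rho_j$ into $\pi_j\bar\rho_j$ and the rest, and apply Jensen's inequality to the rest. This gives

$$r\ge\pi_jD(\bar\rho_j\|f_j)+\pi_j\log\pi_j+(1-\pi_j)\log(1-\pi_j).$$

The same holds for $g_j$. By (2.2), $\limsup C(f_j,g_j)\le r$, which contradicts the continuity of $C$ at $a$.

By the Hahn–Banach theorem there are $\varphi\in L^\infty$ and $c\in\mathbb R$ such that $cy-\int\varphi d<2ac$ for all $(d,y)\in\mathcal K-\mathcal K$. Since $0\in\mathcal K-\mathcal K$, we have $c>0$ and may take $c=1$. Then $f(0)-\int\varphi\rho$ has oscillation at most $2a$ on $\mathcal K$. Adding a constant to $\varphi$ completes the proof. ∎

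**Lemma 2.2.** *We have $0<V<\infty$. For each $\epsilon>0$ the following hold for all small $a$.*

(i) *There are $f_\pm\in\mathcal F$ with $f_+(0)-f_-(0)=2a$ and $C(f_-,f_+)\le(1+\epsilon)A(a)$.*

(ii) *There is a bounded function $G$ of compact support, not depending on $a$ and with $I=\int G>0$, such that $K(x)=G(x/h)/(Ih^m)$ has a margin $s$ at $a$ with $s^2/\int K^2\ge(1-\epsilon)Va^2h^m$. The ratio $s/a$ has a positive limit as $a\downarrow0$.*

The proof occupies Sections 2b and 2c.

## 2b. Constructions for Case I.

The integral defining $V$ is finite because $\beta>k$. It is a differentiable convex function of the coefficients of $q$ and tends to infinity with them. So a minimizer $q$ exists, and $V>0$ because $q(0)=1$. Put

$$G=\operatorname{sgn}(q)\,(|q|-\|x\|^\beta)_+ .$$

The conditions for a minimum say that $\int Gx^\nu=0$ for $1\le|\nu|\le k$. Therefore

$$I=\int Gq=V+\int|G|\,\|x\|^\beta .$$

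Let $w_h(x)=w(h\|x\|)/w(h)$, which tends to $\|x\|^\beta$ boundedly on bounded sets. The kernel $K$ satisfies $\int Kp=p(0)$, so (2.4) holds with

$$s=a-\frac aI\int|G|w_h=\frac{a(V+o(1))}{I}.\tag{2.6}$$

Since $\int K^2=V/(I^2h^m)$, this proves (ii). The $o(1)$ term vanishes if $w$ is a power.

For (i), let $G_h=\operatorname{sgn}(q)(|q|-w_h)_+$. If $b$ is large and fixed and $h$ is small, then for $\|x\|\ge b$,

$$w_h(x)\ge(\|x\|/b)^k\,w(hb)/w(h)\ge\tfrac12b^{\beta-k}\|x\|^k\ge|q(x)| .$$

So the $G_h$ vanish outside a fixed ball, and $\int G_h^2\to V$. We have $G_h=\theta q$ with $\theta$ continuous, $0\le\theta\le1$ and $\theta(0)=1$. Choose a smooth $\tilde\theta$, supported in a fixed larger ball, with $\theta\le\tilde\theta\le\min(1,\theta+h)$. Then $\tilde G=\tilde\theta q$ satisfies

$$\tilde G(0)=1,\qquad|\tilde G-q|\le w_h,\qquad\int\tilde G^2=\int G_h^2+O(h).$$

Put $\zeta=h^\tau$, with $\tau$ as in Theorem 1.2. Regular variation gives $w(t)=t^{\beta+o(1)}$, so $a=o(\zeta)$. Take $f\in\mathcal F$ with $f(0)\ge M-h$ and polynomial $p$, and set

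$$f_0=(1-\zeta)\big[f-\chi(x/\sqrt h)(f-p)\big]+\zeta u+\mu v,\qquad e=a\tilde G(x/h)-\mu'v .$$

The constants $\mu=O(h^{m/2})$ and $\mu'=O(ah^m)$ are chosen so that $\int f_0=1$ and $\int e=0$. Both are $o(\zeta)$. Let $f_\pm=f_0\pm e$.

We verify (1.2) for $f_\pm$ with the polynomials $(1-\zeta)p+\zeta u(0)\pm aq(x/h)$. For $\|x\|\le\sqrt h$ the remainder has absolute value $a|\tilde G-q|(x/h)\le w(\|x\|)$. For $\|x\|>\sqrt h$ we have $\tilde G(x/h)=0$, and the monotonicity of $w(t)/t^k$ gives

$$a|q(x/h)|\le\text{const}\cdot w(h)(\|x\|/h)^k\le h^{(\beta-k)/2+o(1)}w(\|x\|)=o(\zeta)\,w(\|x\|).$$

The remainder there is thus at most $(1-\zeta+\zeta/2+o(\zeta))w\le w$.

For $\|x\|\le2\sqrt h$ both $f$ and $p$ are close to $M$. On the support of $\tilde G(x/h)$ we have $f_0=M+O(\zeta)$, and on that of $v$ we have $f_0\ge\zeta u(0)/2$. So $f_0\ge0$ and $|e|\le O(a)f_0$. Also $f_+(0)\le M-\zeta M/2+a\le M$. Hence $f_\pm\in\mathcal F$, and (2.3) gives

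$$C(f_-,f_+)\le\frac{a^2h^m}{2M}\Big(\int G_h^2+O(\zeta)+O(h^m/\zeta)\Big)=\frac{a^2h^m}{2M}\Big(\int G_h^2+O(h^\tau)\Big).\tag{2.7}$$

This proves (i). If $w$ is a power, then $\int G_h^2=V$.

## 2c. Constructions for Case II.

A bound on $|G|_\beta$, together with a bound on the integral of $G^2$ over a unit ball, bounds the derivatives of $G$ of order at most $k$ on that ball. This follows from Taylor's formula as in Section 2a.

For $R\ge1$ let $V_R$ be the minimum of $\int_{\|x\|\le R}G^2$ subject to $G(0)=1$ and $|G|_\beta\le1$. By the Arzelà–Ascoli theorem a minimizer $G_R$ exists, and so $V_R>0$. A dilate of $\chi$ shows that $V<\infty$. Any locally uniform limit point $G_\infty$ of the $G_R$ as $R\to\infty$ satisfies the constraints, and $\int G_\infty^2\le\lim V_R\le V$. Thus $V_R\uparrow V$, and $G_\infty$ attains $V$.

Take $R$ with $V_R\ge(1-\epsilon)V$. Let $G$ equal $G_R$ for $\|x\|\le R$ and $0$ elsewhere. If $|H|_\beta\le1$, both functions $1\pm(H-H(0))$ satisfy the constraints. The minimum property of $G_R$ then gives $\int G\,[1\pm(H-H(0))]\ge V_R$, that is,

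$$\Big|\int GH-IH(0)\Big|\le I-V_R .$$

In particular $I\ge V_R$. Taking $H(x)=f(hx)/a$ gives (2.4) with $s=aV_R/I$. Then $s^2/\int K^2=V_Ra^2h^m$, which proves (ii).

We turn to (i). The derivatives of $G_\infty$ up to order $k$ are bounded, so $|G_\infty\chi(\cdot/R)|_\beta\le1+o(1)$ as $R\to\infty$. Dilating by the factor $1+\epsilon$, we obtain a function $\tilde G$ of compact support with

$$\tilde G(0)=1,\qquad|\tilde G|_\beta<1,\qquad\int\tilde G^2\le(1+\epsilon)^mV .$$

By mollifying a suitable member of $\mathcal F$, we obtain a smooth density $f$ with $|f|_\beta\le L$ and $|f(0)-M|\le\epsilon M/4$. Put $f_1=(1-\epsilon)f+\epsilon u$, so that $|f_1|_\beta\le(1-\epsilon/2)L$. We need a smooth density $f_0$ with the following properties:

(2.8a) $f_0(0)=f_1(0)\in[(1-2\epsilon)M,M)$, and $f_0>0$ on the support of $v$;

(2.8b) $|f_0|_\beta<L$;

(2.8c) the supremum in (1.3) for $f_0$, restricted to $\|x\|,\|y\|\le\delta$, tends to $0$ with $\delta$.

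If $\beta<k+1$, take $f_0=f_1$. If $\beta=k+1$, let $P$ be the homogeneous Taylor term of degree $k+1$ of $f_1$ at $0$. Let $\chi_N$ be a fixed smooth function of $N^{-1}\log\|x\|$ with values in $[0,1]$, equal to $1$ for $\|x\|\le e^{-2N}$ and to $0$ for $\|x\|\ge e^{-N}$. Its derivatives of order $j\ge1$ are $O(N^{-1}\|x\|^{-j})$. Hence, for $|\nu|=k+1$ and uniformly in $\|x\|\le e^{-N}$,

$$\partial^\nu(f_1-P\chi_N)=(1-\chi_N)\,\partial^\nu f_1(0)+o(1),\qquad N\to\infty .$$

These derivatives vanish at $0$. So $f_0=f_1-P\chi_N+(\int P\chi_N)v$ satisfies (2.8) for large $N$.

Let $e=a\tilde G(x/h)-ah^m(\int\tilde G)v$ and $f_\pm=f_0\pm e$. The first term of $e$ has seminorm $L|\tilde G|_\beta<L$. By (2.8c), the quotients in (1.3) for $f_\pm$ are at most $L$ when both points lie in a small fixed ball. For all other pairs of points, the quotients for $e$ tend to zero uniformly as $h\to0$, and (2.8b) applies. With (2.8a), this shows that $f_\pm\in\mathcal F$ for small $a$. By (2.3),

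$$C(f_-,f_+)\le(1+o(1))\frac{(1+\epsilon)^m}{1-2\epsilon}A(a).$$

Since $\epsilon$ is arbitrary, Lemma 2.2 is proved. ∎

## 2d. A local limit lemma.

The smoothing device in the following proof is classical; see Stone [17].

**Lemma 2.3.** *Let $S_n$ be a sum of $n$ independent variables with common characteristic function $\Gamma_n$, and let $\sigma_n\to\infty$. Suppose that, uniformly for $t$ in each bounded interval,*

$$|\Gamma_n(t)|^n\le\exp\{-(1-o(1))\sigma_n^2t^2/2\}.$$

*Then*

$$\limsup\sqrt{2\pi}\,\sigma_n\sup_yE\big[e^{-(S_n-y)};S_n\ge y\big]\le1.\tag{2.9}$$

*If also $S_n/\sigma_n$ is asymptotically standard normal, then for every $b>0$,*

$$\liminf\sqrt{2\pi}\,\sigma_n\,Ee^{-b|S_n|}\ge2/b.\tag{2.10}$$

**Proof.** Let $W$ be independent of $S_n$ with characteristic function $(1-|t|/N)_+$. By Fourier inversion, $S_n+W$ has a density $d_n$ with $\sqrt{2\pi}\sigma_n\sup d_n\le1+o(1)$. For $\delta>0$,

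$$P(|W|\le\delta)\,E\big[e^{-(S_n-y)};S_n\ge y\big]\le e^\delta E\big[e^{-(S_n+W-y)};S_n+W\ge y-\delta\big]\le e^{2\delta}\sup d_n .$$

Letting $n\to\infty$, $N\to\infty$ and $\delta\to0$, in that order, proves (2.9).

By (2.9), every unit interval has probability at most $\text{const}/\sigma_n$ under the law of $S_n$. Hence $\sup_yEe^{-b|S_n+y|}\le c_b/\sigma_n$ for a constant $c_b$.

Under the additional hypothesis, dominated convergence in the inversion formula gives $\sqrt{2\pi}\sigma_nd_n(x)\to1$ for each $x$. By Fatou's lemma, (2.10) holds with $S_n+W$ in place of $S_n$. Finally,

$$Ee^{-b|S_n+W|}\le e^{b\delta}Ee^{-b|S_n|}+P(|W|>\delta)\,c_b/\sigma_n ,$$

and we take the limits in the same order. ∎

## 3. Proofs of the theorems.

**Proof of Theorem 1.2.** Lemma 2.2(i) gives $\limsup C(a)/A(a)\le1$. For the reverse inequality, use (2.5) with $a'=a$ and the kernel of Lemma 2.2(ii), noting that $M_B\le M+o(1)$ by (2.1).

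In Case I with $w$ a power, $M_B\le M+O(h^\tau)$. The stated error term then follows from (2.6) and (2.7). ∎

**Proof of Theorem 1.1.** We usually omit the index $n$, and write $a=a_n$ and $C=C(a_n)$. Thus $C\to0$, and $nC$ is bounded away from zero.

*Step 1. The kernel.* Apply Lemma 2.2(ii) with $\epsilon=\epsilon_n$ tending to zero sufficiently slowly. For fixed $\epsilon$ we have $\|K\|_\infty C/s=O(a)$. We therefore obtain kernels $K$ with margins $s$, supported in balls $B$ that shrink to $0$, such that

$$s^2\Big/\int K^2\ge(2-o(1))MC,\qquad\|K\|_\infty=o(s/C).\tag{3.1}$$

By (2.1), uniformly in $f\in\mathcal F$,

$$\operatorname{Var}_fK(X_1)\le\big(f(0)/M+o(1)\big)\frac{s^2}{2C}.\tag{3.2}$$

The function $h(a)$ is regularly varying with index $1/\beta$. By (1.7), $C(ta)/C(a)\to t^{2+m/\beta}$ for every $t>0$. Now (2.5) with $a'=ta$ and (3.1) give

$$1+(t-1)a/s\le t^{1+m/2\beta}+o(1).$$

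Letting $t$ tend to $1$ from each side yields

$$a/s\to1+m/2\beta.\tag{3.3}$$

Let $U=n^{-1}\sum K(X_i)$ be the kernel estimator.

*Step 2. A nearly least favorable pair.* Let $\Delta=\min(C^4,n^{-2})$. Choose $f,g\in\mathcal F$ with $g(0)-f(0)>2a$ and $C':=C(f,g)\le C+\Delta$. For the rest of this proof, $f$ and $g$ denote this pair.

Apply (2.5) with $a'=a$. Its left side is asymptotic to $2C$. Its right side is at least $(2-o(1))CM/M_B$, and $M_B\le M+o(1)$. Hence $M_B\to M$, and

$$\int_B(\sqrt g-\sqrt f)^2\sim2C,\qquad\int_{B^c}(\sqrt g-\sqrt f)^2=o(C).\tag{3.4}$$

Since $f(0),g(0)\le M$, it follows from (2.1) that both tend to $M$.

Let $B'\supset B$ be centered balls that shrink to $0$ with $\operatorname{vol}B/\operatorname{vol}B'\to0$. Put $\ell=\log(g/f)$ where $fg>0$. Uniformly on $B'$, we have $f\to M$, $g\to M$ and $\ell\to0$. So (3.4) gives $M\int_B\ell^2\sim8C$.

Next,

$$1-e^{\psi(\lambda)}=\int\big[(1-\lambda)f+\lambda g-f^{1-\lambda}g^\lambda\big].$$

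On $B$ the integrand is $(1+o(1))\lambda(1-\lambda)M\ell^2/2$. Everywhere it is nonnegative and concave in $\lambda$. It is therefore at most twice its value at $\frac12$, that is, at most $(\sqrt g-\sqrt f)^2$. By (3.4),

$$\psi(\lambda)/C\to-4\lambda(1-\lambda)\quad\text{uniformly on }(0,1).$$

The functions $\psi$ are convex, so the derivatives converge as well.

Let $\rho_\lambda=f^{1-\lambda}g^\lambda e^{-\psi(\lambda)}$. Its divergences from $f$ and $g$ are $\lambda\psi'-\psi$ and $-(1-\lambda)\psi'-\psi$. Thus, for fixed $\lambda\in(0,1)$,

$$D(\rho_\lambda\|f)\sim4\lambda^2C,\qquad D(\rho_\lambda\|g)\sim4(1-\lambda)^2C.\tag{3.5}$$

From now on $\lambda$ is the minimizer of $\psi$, and $\rho=\rho_\lambda$. Then $\lambda\to\frac12$, $\int\ell\rho=0$, and on $\{\rho>0\}$,

$$\log(\rho/f)=C'+\lambda\ell,\qquad\log(\rho/g)=C'-(1-\lambda)\ell.\tag{3.6}$$

Also $\rho\to M$ uniformly on $B'$. For $\frac14\le\lambda\le\frac34$ and all real $y$ we have $y^2e^{\lambda y}\le\text{const}\cdot(e^{y/2}-1)^2$. So (3.4) gives

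$$\int_B\ell^2\rho\sim8C,\qquad\int_{B^c}\ell^2\rho=o(C).\tag{3.7}$$

*Step 3. Characteristic functions.* Write $\rho(E)=\int_E\rho$. Suppose that

- $E\subset B'$ and $\rho(B'\setminus E)=o(C)$;
- $\xi=b\ell+O(C)$ uniformly on $E$, where $b=b_n$ has a finite nonzero limit;
- $Q$ is a density with $Q\ge(1-o(1))\rho$ uniformly on $E$.

We claim that, uniformly for bounded $t$,

$$\Big|\int e^{it\xi}Q\Big|\le\exp\{-(1-o(1))\,4b^2Ct^2\}.\tag{3.8}$$

Nothing is assumed about $\xi$ or $Q$ outside $E$.

Since $\ell\to0$ on $B$, (3.7) gives $C=o(\operatorname{vol}B)$, and hence $\rho(B)/\rho(E)\to0$. The Cauchy–Schwarz inequality, applied on $E\cap B$ and on $E\setminus B$, then gives $(\int_E\ell\rho)^2=\rho(E)\,o(C)$. Also $\int_E\ell^2\rho\sim8C$. Therefore $\min_y\int_E(\ell-y)^2\rho\sim8C$. Since $C=o(\sqrt C)$, it follows that

$$\min_y\int_E(\xi-y)^2\rho\sim8b^2C .$$

The function $\xi$ tends to zero uniformly on $E$. Expanding the exponential about the $\rho$-mean of $\xi$ on $E$, we get

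$$\rho(E)-\Big|\int_Ee^{it\xi}\rho\Big|=(1+o(1))\,4b^2Ct^2 .$$

By the assumption on $Q$, the quantity $1-|\int e^{it\xi}Q|$ is at least $1-o(1)$ times the left side. This proves (3.8).

*Step 4. The lower bounds.* No estimate is within $a$ of both $f(0)$ and $g(0)$. Let $S=\sum\ell(X_i)$. By (3.6),

$$R_n(a)\ge\frac12\int\min\Big(\prod f(x_i),\prod g(x_i)\Big)=\frac12e^{-nC'}E_\rho\exp\{-\lambda S^+-(1-\lambda)S^-\}.\tag{3.9}$$

Here $nC'=z_n^2/2+o(1)$. By (3.7) and Lindeberg's theorem, $S/(2z_n)$ is asymptotically standard normal under $\rho$.

If $z_n\to z<\infty$, the right side of (3.9) tends to $\frac12e^{-z^2/2}Ee^{-z|Z|}=\Phi(-z)$, where $Z$ is standard normal.

If $z_n\to\infty$, use (3.8) with $\xi=\ell$, $Q=\rho$ and $E=B'$. It shows that Lemma 2.3 applies with $\sigma_n=2z_n$. Letting $b\downarrow\frac12$ in (2.10), we obtain

$$R_n(a)\ge(1-o(1))\frac{e^{-z_n^2/2}}{\sqrt{2\pi}\,z_n}\sim\Phi(-z_n).$$

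*Step 5. The upper bound in (1.6).* Let $z_n\to z<\infty$ and put $c=1+m/2\beta$. Take any sequence $\tilde f_n\in\mathcal F$. By (2.4), (3.1)–(3.3) and Lindeberg's theorem, every subsequence has a further subsequence along which $(U-\tilde f_n(0))/s$ has a normal limit, possibly degenerate. Its mean is at most $c-1$ in absolute value, and its variance is at most $z^{-2}$.

The mass of such a law outside $[-c,c]$ is largest when both bounds are attained. It is then $\Phi(-z)+\Phi(-(2c-1)z)$. This proves (1.6). From now on $z_n\to\infty$.

*Step 6. An estimator with two sharp tails.* Apply Lemma 2.1 with $r=C-\Delta$, and let $T=n^{-1}\sum\varphi(X_i)$. We show that for every sequence $\tilde f=\tilde f_n\in\mathcal F$ with $\tilde f(0)\to M$, and for each sign,

$$P_{\tilde f}\big(\pm(T-\tilde f(0))>a\big)\le(1+o(1))\Phi(-z_n).\tag{3.10}$$

For $y\ge0$ let $F_\pm(y)$ be the supremum of $\pm(\int\varphi\tilde\rho-\tilde f(0))$ over all $\tilde f\in\mathcal F$ and all densities $\tilde\rho$ with $D(\tilde\rho\|\tilde f)\le y$. These functions are finite, concave and nondecreasing, and $F_\pm(r)\le a$. Let $\alpha_\pm\ge0$ be slopes of supporting lines at $r$. Whenever the divergence is finite,

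$$\pm\Big(\int\varphi\tilde\rho-\tilde f(0)\Big)\le a+\alpha_\pm\big(D(\tilde\rho\|\tilde f)-r\big).\tag{3.11}$$

Adding the two inequalities gives, for $f_1,f_2\in\mathcal F$,

$$f_2(0)-f_1(0)-2a\le\alpha_+\big(D(\tilde\rho\|f_1)-r\big)+\alpha_-\big(D(\tilde\rho\|f_2)-r\big).$$

First take for $f_1,f_2$ two fixed densities of the form $u$ with $f_1(0)<f_2(0)$, and take $\tilde\rho$ uniform on the unit ball. This shows that $\alpha_++\alpha_-$ is bounded away from zero. Next take $(f_1,f_2)=(f,g)$, with $\tilde\rho=\rho_{1/4}$ and with $\tilde\rho=\rho_{3/4}$. By (3.5), for large $n$,

$$\alpha_+\le2\alpha_-,\qquad\alpha_-\le2\alpha_+.\tag{3.12}$$

So each of $\alpha_\pm$ is bounded away from zero. Taking $\tilde\rho$ proportional to $\tilde fe^{\pm\varphi/\alpha_\pm}$ in (3.11) now gives

$$\int\tilde f\exp\Big\{\frac{\pm(\varphi-\tilde f(0))-a}{\alpha_\pm}\Big\}\le e^{-r}\quad\text{for all }\tilde f\in\mathcal F.\tag{3.13}$$

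We next identify $\varphi$ near the origin. Put

$$\xi_+=\frac{\varphi-f(0)-a}{\alpha_+},\qquad\xi_-=\frac{g(0)-a-\varphi}{\alpha_-},$$

$$Y_+=\xi_++r-\log(\rho/f),\qquad Y_-=\xi_-+r-\log(\rho/g).$$

By (3.13), $E_\rho e^{Y_\pm}\le1$. Since $\alpha_+\xi_++\alpha_-\xi_-=g(0)-f(0)-2a>0$, (3.6) gives

$$\alpha_+E_\rho Y_++\alpha_-E_\rho Y_-\ge(\alpha_++\alpha_-)(r-C')\ge-2\Delta(\alpha_++\alpha_-).$$

The function $e^y-1-y$ is nonnegative. The last two facts and (3.12) therefore imply

$$E_\rho(e^{Y_\pm}-1-Y_\pm)\le6\Delta .$$

For $|y|>C$ and $C\le1$ we have $e^y-1-y\ge C^2/3$. Hence $\rho(|Y_\pm|>C)\le18\Delta/C^2=o(C)$. Let $E_\pm=B'\cap\{|Y_\pm|\le C\}$. By (3.6),

$$\xi_+=\lambda\ell+O(C)\ \text{ on }E_+,\qquad\xi_-=-(1-\lambda)\ell+O(C)\ \text{ on }E_- .$$

Now let $\tilde f(0)\to M$, and put $\tilde\xi=(\varphi-\tilde f(0)-a)/\alpha_+$. This differs from $\xi_+$ by a constant that tends to zero. Let $J=\int\tilde fe^{\tilde\xi}$ and $Q=\tilde fe^{\tilde\xi}/J$. By (3.13), $J\le e^{-r}\le1$.

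Uniformly on $E_+$ we have $\tilde\xi\to0$, $\tilde f\to M$ and $\rho\to M$. So $Q\ge(1-o(1))\rho$ there, and (3.8) holds for $\xi_+$ with $b=\lambda\to\frac12$. Thus Lemma 2.3 applies to $\tilde S=\sum\tilde\xi(X_i)$ under $Q$, with $\sigma_n=z_n$. By (2.9),

$$P_{\tilde f}(T>\tilde f(0)+a)=J^nE_Q\big[e^{-\tilde S};\tilde S>0\big]\le(1+o(1))\frac{e^{-nr}}{\sqrt{2\pi}\,z_n}\sim\Phi(-z_n).$$

The other sign is treated in the same way, using $\xi_-$ and $E_-$. This proves (3.10).

*Step 7. Removal of one tail.* By (3.1), (3.2) and Bernstein's inequality, there is a sequence $\eta_n\to0$ such that for all $\tilde f\in\mathcal F$ and $0<y\le2$,

$$P_{\tilde f}\big(\pm(U-E_{\tilde f}U)\ge ys\big)\le\exp\Big\{-\frac{nCy^2}{\tilde f(0)/M+\eta_n}\Big\}.\tag{3.14}$$

Put $\delta=\max(\sqrt{\eta_n},1/z_n)$, which tends to zero. For large $n$, the right side of (3.14) is at most $e^{-(1+\delta)nC}$ in each of two situations:

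(3.15a) $y=1+\delta$;

(3.15b) $y=1-\delta$ and $\tilde f(0)\le(1-4\delta)M$.

Since $\delta nC\ge z_n/2$, this bound is $o(\Phi(-z_n))$. We call such probabilities negligible.

Let $\gamma_n$ be the point of the interval $[U-\delta s,U+\delta s]$ nearest to $T$. The event $\gamma_n>\tilde f(0)+a$ is contained in

$$\{U>\tilde f(0)+a+\delta s\}\ \cup\ \{T>\tilde f(0)+a,\ U>\tilde f(0)+a-\delta s\}.$$

The first event is negligible by (2.4) and (3.15a). The second is negligible if $\tilde f(0)\le(1-4\delta)M$, by (2.4) and (3.15b). It is also negligible if $E_{\tilde f}U\le\tilde f(0)$, by (3.15a), because (3.3) gives $a-\delta s\ge(1+\delta)s$ for large $n$. In the remaining case $\tilde f(0)>(1-4\delta)M$, and (3.10) bounds its probability by $(1+o(1))\Phi(-z_n)$. This bound is uniform, since (3.10) holds for every sequence.

The same statements hold for the event $\gamma_n<\tilde f(0)-a$, with the condition $E_{\tilde f}U\ge\tilde f(0)$. Every $\tilde f$ satisfies at least one of the two conditions on $E_{\tilde f}U$, so at least one of its two error probabilities is negligible. Therefore

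$$\sup_{\tilde f\in\mathcal F}P_{\tilde f}(|\gamma_n-\tilde f(0)|>a)\le(1+o(1))\Phi(-z_n).$$

Together with Step 4, this proves (1.5). ∎

**Proof of Theorem 1.3.** The pair $f_a,g$ has a censored likelihood ratio, like the least favorable pairs of Huber [9] and Kassam [11]. We must compute its Chernoff information and show that no pair with other values at $0$ has less.

By convexity and the symmetry $x\mapsto-x$, the polynomial $q=1$ is a minimizer in the definition of $V$. Integration gives the stated values of $V$ and of $I=\int(1-\|x\|^\beta)_+$.

Since $k\le1$, every $f\in\mathcal F$ satisfies

$$\big|\tfrac12(f(x)+f(-x))-f(0)\big|\le w.\tag{3.16}$$

Hence $\int(f(0)-w)_+\le1$, and $M$ is at most the stated value, which we call $M'$. A density $g$ as in the theorem exists with $M'$ in place of $M$: take $\max(M'-w,\frac12M'\chi(x/\Lambda))$ with a suitable $\Lambda>0$.

Let $f$ be any continuous density with $|f-f(0)|\le w$ and $f(0)\le M_0$. Then $f$ is an $L^1$ limit of members of $\mathcal F$ whose values at $0$ tend to $f(0)$. To see this, form $(1-\epsilon)f+\epsilon u$, whose remainder is at most $(1-\epsilon/2)w$. Replace it on a small ball by its value at $0$, mollify on a much smaller scale, and restore the mass with a multiple of $v$. Applied to $g$, this shows that $M=M'$.

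For $\kappa-1=O(ah^m)$ and small $a$, the set on which $\kappa g\ge M-2a+w$ is the ball

$$B=\Big\{w\le a+\frac{(\kappa-1)(M-a)}{\kappa+1}\Big\}=\{w\le a(1+O(h^m))\},$$

and $\int f_a=\kappa-(2+o(1))Iah^m$. So the normalizing value of $\kappa$ is indeed $1+O(ah^m)$.

Put $f_0=(g+f_a)/2$ and $e=(g-f_a)/2$. On $B$ we have $f_0=M-a$ and $e=a-w$. Outside $B$, $e$ is a constant multiple of $f_0$. Since $\int e=0$,

$$H:=\int\frac{e^2}{f_0}=\frac{\int_Be^2}{M-a}+\frac{(\int_Be)^2}{\int_{B^c}f_0}=\frac{Va^2h^m(1+O(h^{2m}))}{M-a}+I^2a^2h^{2m}(1+O(h^m)).$$

Expand $(1-y)^{1-\lambda}(1+y)^\lambda$ in powers of $y=e/f_0=O(a)$. The cubic coefficient vanishes at $\lambda=\frac12$. For the pair $f_a,g$ we therefore have

$$1-e^{\psi(\lambda)}=H\big[\tfrac12-2(\lambda-\tfrac12)^2+O(a|\lambda-\tfrac12|)+O(a^2)\big].$$

So the minimizer of $\psi$ is $\lambda=\frac12+O(a)$, and $C(f_a,g)=\frac12H(1+O(a^2))$. This is the second equality in (1.8).

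Approximate $f_a$ and $g$ by members of $\mathcal F$ as above. The corresponding convex functions $\psi$ converge on $(0,1)$. Their minima converge also, since the limit has an interior minimizer. By the continuity of $C$, we obtain $C(a)\le C(f_a,g)$.

For the reverse inequality, fix $\lambda$ at the minimizer. Let $\ell=\log(g/f_a)$ on $B$ and $\ell=\ell_0:=-\log\kappa$ elsewhere. Then $\ell$ is even and $\ell\ge\ell_0$. Take $\tilde f,\tilde g\in\mathcal F$ with $\tilde g(0)-\tilde f(0)>2a$, and put $t=M-\tilde g(0)\ge0$. The inequality of the arithmetic and geometric means gives

$$\int\tilde f^{1-\lambda}\tilde g^\lambda\le(1-\lambda)\int\tilde fe^{\lambda\ell}+\lambda\int\tilde ge^{-(1-\lambda)\ell},$$

with equality for the pair $f_a,g$. By (3.16), on $B$ the even part of $\tilde f$ is at most $f_a-t$, and that of $\tilde g$ is at least $g-t$. All four functions have integral one, and $\ell$ is constant outside $B$. It follows that

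$$\int\tilde f^{1-\lambda}\tilde g^\lambda\le e^{-C(f_a,g)}-t\int_B\big[\Psi(\ell)-\Psi(\ell_0)\big],\qquad\Psi(y)=(1-\lambda)e^{\lambda y}+\lambda e^{-(1-\lambda)y}.$$

For small $y$ and $a$ we have $\Psi(y)=1+(\frac18+o(1))y^2$. The average of $\ell^2$ over $B$ is of exact order $a^2$, while $\ell_0=o(a)$. So the last integral is positive for small $a$, and $C(\tilde f,\tilde g)\ge C(f_a,g)$. This proves (1.8).

Finally, let $y_n=(2nA(a_n))^{1/2}$, so that $y_n\sim z_n\to\infty$. By (1.5), $R_n(a_n)\sim\Phi(-y_n)$ if and only if $z_n^2-y_n^2\to0$. By (1.8), this difference is of exact order $na_n^{2+m/\beta}(a_n+a_n^{m/\beta})$. It tends to zero if and only if (1.9) holds. ∎

## REFERENCES

[1] Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31** 1015–1027.

[2] Brown, L. D. and Farrell, R. H. (1990). A lower bound for the risk in estimating the value of a probability density. *J. Amer. Statist. Assoc.* **85** 1147–1153.

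[3] Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

[4] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[5] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19** 633–701.

[6] Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20** 944–970.

[7] Ermakov, M. (2012). The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. arXiv:1206.1465.

[8] Farrell, R. H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. *Ann. Math. Statist.* **43** 170–180.

[9] Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* **36** 1753–1758.

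[10] Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

[11] Kassam, S. A. (1981). Robust hypothesis testing for bounded classes of probability densities. *IEEE Trans. Inform. Theory* **27** 242–247.

[12] Korostelev, A. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* **24** 1075–1083.

[13] Korostelev, A. P. and Leonov, S. L. (1996). Minimax Bahadur efficiency for small confidence levels. *Problems Inform. Transmission* **32** 303–313.

[14] Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

[15] Puhalskii, A. and Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* **4** 203–272.

[16] Sacks, J. and Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* **9** 334–346.

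[17] Stone, C. J. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36** 546–551.

[18] Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

[19] van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
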